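# Beyond Pruning Masks: The Optimal Sparsity–Error Trade-off for Attention Weights Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Long, Shi, Song and Zhou (ICLR 2025) proposed pruning the fused query–key matrix of a transformer so as to preserve the Softmax attention matrix. Their convergence theorem concerns a real-valued mask before thresholding, and does not say what error is achievable with a given number of nonzero weights. We determine this error in the worst case.

Let $X$ contain $n$ linearly independent tokens, and let $\kappa=\|X\|_F^2/(n\lambda_{\min}(XX^\top))$. For every budget $s$ up to a small constant times $n^2$, the optimal worst-case loss with $s$ nonzero weights is
$$\Theta\big(\min\{n,\ \kappa^2n^4/s^2\}\big).$$
The rate has no logarithmic factors and does not depend on the feature dimension. The upper bound is attained by a deterministic polynomial-time algorithm that updates the surviving weights. The lower bound holds for all sparse matrices, with or without a causal attention mask. In particular, on orthonormal tokens, $\Theta(n^{3/2})$ weights are necessary and sufficient for a small constant loss per row, while masks and optimal linear reconstruction can need $\Omega(n^2)$.

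## 1 Introduction

Pruning reduces the size of a large language model (LLM) by setting most of its weights to zero. Widely used methods, including SparseGPT [FA23] and Wanda [SLBK24], choose the sparse weights by reconstructing a linear map on calibration data. Liang et al. [LLS+25] argued that query–key weights should be chosen to reconstruct the attention matrix itself. They run gradient descent on a relaxed mask and then threshold it.

Their theorem bounds the loss of the relaxed mask, assuming that $XX^\top\succeq\beta I$ and that the attention probabilities are bounded below. Sparsity does not enter the bound, and the initial all-ones mask already has zero attention error. This leaves a basic question:

*Under the assumption $XX^\top\succeq\beta I$, what is the best guarantee that any method can give for a matrix with $s$ nonzero weights?*

There are two natural guesses for the budget needed to make the loss per row small. Reproducing arbitrary logits takes $n^2$ weights. On the other hand, $O(n\log n)$ bits describe an attention matrix to this accuracy, which suggests about $n$ weights. We show that the correct order is $n^{3/2}$.

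**Key background.** We use the attention loss of [LLS+25] and impose sparsity as a constraint.

**Definition 1.1 (Attention matrix).** Let $X\in\mathbb R^{n\times d}$ and $W\in\mathbb R^{d\times d}$. In full attention, all positions are *visible* to row $i$. In causal attention, the positions $j\le i$ are visible. Row $i$ of $P(W)\in\mathbb R^{n\times n}$ is the Softmax of row $i$ of $XWX^\top$ over its visible positions, and is zero elsewhere.

**Definition 1.2 (Attention Weights Pruning with a budget).** Let $\|\cdot\|_0$ count nonzero entries. We define
$$\mathcal L(\widetilde W):=\tfrac12\|P(W)-P(\widetilde W)\|_F^2,\qquad \mathsf{OPT}_s(X,W):=\inf_{\|\widetilde W\|_0\le s}\mathcal L(\widetilde W).$$

We always have $\mathcal L\le n$. The feasible set includes masked matrices $M\circ W$, and it also allows weight updates, as SparseGPT does. If $W$ has no zero entry, the problem is the same as optimizing over sparse real-valued masks.

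**Our contributions.** The worst-case answer depends on the data through one parameter, $\kappa=\|X\|_F^2/(n\beta)$.

**Theorem 1.3 (Main result, informal version of Theorem 4.1).** *For $d\ge n$, $\kappa\ge1$ and $1\le s\le c_0n^2$, the worst-case value of $\mathsf{OPT}_s$ is $\Theta(\min\{n,\kappa^2n^4/s^2\})$.*

Equivalently, for $\epsilon$ below an absolute constant, the budget needed to guarantee loss $\epsilon n$ is
$$\Theta\big(\min\{n^2,\ \kappa n^{3/2}/\sqrt\epsilon\}\big).$$

- We give an algorithm that attains this rate for every $W$ (Theorem A.3). When $d=n$ and a fraction $\rho$ of the weights is removed, its total loss is $O(\kappa^2/(1-\rho)^2)$, independently of $n$.
- We show that the dependence on $n$ and $\epsilon$ is optimal already for orthonormal tokens (Theorem B.4).
- We show that the dependence on $\kappa$ is optimal at the same time (Theorem D.3). Thus no subquadratic guarantee exists once $\kappa$ reaches $\sqrt n$.
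- We separate this model from masking, from linear reconstruction, and from pruning the query and key matrices individually (Section 6).

**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 states the main theorem, and Section 5 explains its ingredients. Section 6 compares pruning models, and Section 7 concludes. The appendix contains the remaining proofs.

## 2 Related Work

### 2.1 Pruning of Attention Weights

The closest work is [LLS+25], from which we take the fused matrix, the loss and the assumption on $X$. QK-Wanda [IR26] computes the exact cost of deleting one query or key weight under a pre-Softmax objective. Neither result bounds the optimal Softmax error at a given sparsity, and we know of no earlier matching bounds for it.

### 2.2 Approximation of Attention Matrices

Sparse attention patterns can be realized with a small head dimension [LCW21, SHT23]. Other work studies the approximate rank of attention [SZT26] or the number of tokens in an attention coreset [LAK26]. These resources differ from the number of nonzero fused weights. Capacity bounds for Softmax layers have been proved by counting sign patterns [ZLL26]. There are only $n^n$ one-hot attention patterns, so counting them does not reach $n^{3/2}$. Our lower bounds use the geometry of a single pattern.

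### 2.3 Discrepancy and Sparse Recovery

Sparsifying a linear combination by repeated halving is a known application of discrepancy theory [DNTT18, RR22]. Lemma A.2 is a variant that uses partial colorings [LM12, LRR17] to preserve some coordinates exactly. Lemma C.1 adapts two standard sparse-recovery arguments, the head–tail decomposition [CRT06] and the $\ell_1$ isometry of expanders [BGI+08], to allow deleted rows. Our contributions are the reduction from Softmax to this kind of sparsification and the lower-bound constructions.

## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$. The spectral norm is $\|\cdot\|$, and $\mathrm{cond}$ is the ratio of the extreme eigenvalues. For a vector $y$, $y_J$ is its restriction to $J$ and $(y)_+$ is its positive part. Inequalities involving vectors are entrywise. The symbols $c,C$, with or without subscripts, denote positive absolute constants. Running times count real arithmetic operations, including exponentials and logarithms.

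**Definition 3.1 (Conditioning).** For $X\in\mathbb R^{n\times d}$ of rank $n$, let
$$\kappa(X):=\frac{\|X\|_F^2}{n\lambda_{\min}(XX^\top)},\qquad X^\dagger:=X^\top(XX^\top)^{-1}.$$

Note that $1\le\kappa(X)\le\mathrm{cond}(XX^\top)$.

## 4 Main Results

Algorithm 1 attains the optimal rate. Its constant $C_0$ comes from Theorem 5.1.

> **Algorithm 1.** Input: $X$, $W$ and a budget $s\le n^2$.
>
> 1. Set $k\gets\lfloor s^2/((1600C_0)^2\kappa(X)^2n^3)\rfloor$ and $\Lambda\gets4\ln(2n)$. If $k=0$, return $0$.
> 2. Round the visible part of each row of $P(W)$ to multiples of $1/k$ (Lemma A.1). Call the result $Q$, and call its support $H$.
> 3. Set $Y_{ij}\gets\Lambda+\ln Q_{ij}$ on $H$, and $Y_{ij}\gets0$ elsewhere.
> 4. Set $W^0\gets X^\dagger Y(X^\dagger)^\top$.
> 5. Reduce $W^0$ to at most $s$ nonzero entries while keeping its logits on $H$ fixed (Lemma A.2). Return the result.

**Theorem 4.1 (Main result, formal version of Theorem 1.3).** *There are absolute constants $c_0,c,C>0$ such that the following hold for all $d\ge n$, for both full and causal attention.*

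- ***Part 1.*** *For every $X$ of rank $n$, every $W$ and every $1\le s\le n^2$, Algorithm 1 runs in deterministic polynomial time and returns $\widetilde W$ with $\|\widetilde W\|_0\le s$ and*
$$\mathcal L(\widetilde W)\le\min\{n,\ C\kappa(X)^2n^4/s^2\}.$$
- ***Part 2.*** *For every $\kappa\ge1$ and $1\le s\le c_0n^2$, there are $X,W$ with $\mathrm{cond}(XX^\top)\le\kappa$ and*
$$\mathsf{OPT}_s(X,W)\ge c\min\{n,\ \kappa^2n^4/s^2\}.$$
*Every visible entry of $P(W)$ in this instance is at least $1/(2n)$.*

*Proof.* Part 1 is Theorem A.3.

For Part 2, take $c_1$ from Theorem D.3 and let $c_0=\min\{c_1/5,1/400\}$. The range of $s$ forces $n\ge20$. Set
$$\kappa'=\min\{\kappa,\sqrt{n/20}\}\ge1,\qquad k=\lceil s^2/(c_1^2\kappa'^2n^3)\rceil.$$
Then $s\le c_1\kappa'n^{3/2}\sqrt k$ and $\kappa'^2k\le\kappa'^2+s^2/(c_1^2n^3)\le n/10$. Theorem D.3 gives an instance with
$$\mathsf{OPT}_s\ge \frac{c_1n}{k}\ge\frac{c_1}2\min\{n,\ c_1^2\kappa'^2n^4/s^2\}.$$
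If $\kappa'=\kappa$, this is the claim. Otherwise $\kappa'^2=n/20$, so $k=1$ and $\mathsf{OPT}_s\ge c_1n$. ∎

**Remark 4.2.** A restriction $s=O(n^2)$ is necessary in Part 2. An $n\times n$ block of weights on $n$ independent columns of $X$ can reproduce all logits exactly.

**Remark 4.3.** The last row has $n$ visible entries, so the floor $1/(2n)$ in Part 2 is within a factor two of the largest possible floor. Part 2 allows the pruned logits to be arbitrarily large, while Algorithm 1 only uses logits of size $O(\log n)$.

## 5 Technique Overview

Section 5.1 records two published tools. Section 5.2 explains the upper bound, and Sections 5.3 and 5.4 explain the lower bounds.

### 5.1 Previous Tools

**Theorem 5.1 (Partial coloring, Theorem 1 in [LRR17], after [LM12]).** *There is a constant $C_0\ge1$ with the following property. Let $v_1,\dots,v_m\in\mathbb R^\tau$ and $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le\tau/32$. A deterministic polynomial-time algorithm finds $x\in[-1,1]^\tau$ with at least $\tau/2$ entries in $\{-1,1\}$ and with $\langle v_j,x\rangle\le C_0\lambda_j\|v_j\|_2$ for all $j$.*

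**Theorem 5.2 (Theorem II.13 in [DS01]).** *Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $t>0$. Each of the events $\sigma_{\min}(G)\le\sqrt a-\sqrt b-t$ and $\|G\|\ge\sqrt a+\sqrt b+t$ has probability at most $e^{-t^2/2}$.*

### 5.2 Upper Bound by Partial Coloring

Every attention row is within squared distance $1/k$ of a distribution on $k$ positions. To reproduce these distributions we need only $nk$ accurate logits. The other logits just have to stay well below them. We raise the important logits by $\Lambda$, and allow an error of $\Lambda/2$ on the rest.

**Lemma 5.3 (Informal version of Lemma A.2).** *A combination of unit vectors with total weight $\omega$ can be reduced to $s$ terms with entrywise error $O(\omega/s)$, and with no error on $\Omega(s)$ prescribed coordinates.*

In our application, $\omega\le\kappa n\Lambda\sqrt{nk}$. The factor $\Lambda$ cancels against the allowed error, so $s=O(\kappa n^{3/2}\sqrt k)$ suffices.

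### 5.3 Lower Bound for Orthonormal Tokens

The hard pattern is an attention sink [XTC+24], meaning one key to which many queries attend. Suppose the sink is $\mathbf 1_g/\sqrt g$ and the other keys, which we call *guards*, are the coordinate vectors. A vector $q$ prefers the sink only if $\sum_jq_j>\sqrt g\max_jq_j$. This requires more than $\sqrt g$ nonzero entries.

A Householder reflection gives the same effect with orthonormal keys. Using $k$ sinks, each with about $g\asymp n/k$ guards, costs $\Omega(\sqrt{nk})$ weights per query.

### 5.4 Lower Bound for Every Condition Number

**Theorem 5.4 (Informal version of Theorem D.3).** *If $10\kappa^2k\le n$, then loss below $c_1n/k$ can require $\Omega(\kappa n^{3/2}\sqrt k)$ weights.*

Shrinking the sink gains only a factor $\sqrt\kappa$. The other factor must come from the queries. We use $h\asymp\kappa$ pairs of nearly opposite queries, and give each pair its own sinks. Raising a logit for both members of a pair then requires large total weight. To turn this into a bound on the number of weights, we must exclude two ways of using a few very large ones.

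First, the pruned matrix can scale different rows of logits by very different amounts. We therefore consider the pairs with the largest scales, and constrain them using all the other pairs. This needs a query matrix whose properties survive the deletion of rows.

Second, a few dense columns can make unwanted logits very negative, which Softmax does not penalize. We add an *anti-sink*, a key whose logit rises when the logit of the sink is lowered in this way.

## 6 Comparison with Other Pruning Models

### 6.1 Masks and Linear Reconstruction

The upper bound cannot be attained by the masks of [LLS+25], or by exact minimization of the usual linear objectives.

**Proposition 6.1.** *Let $d=n\ge4$ and $X=I_n$. There is a matrix $W$ with $\mathsf{OPT}_n(X,W)=0$ for which each of the following has loss at least $n/256$, whenever $s\le n^2/8$:*

- *every $M\circ W$ with $M\ge0$ and $\|M\|_0\le s$;*
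- *every minimizer of $\|X(W-\widetilde W)\|_F$ or $\|X(W-\widetilde W)X^\top\|_F$ subject to $\|\widetilde W\|_0\le s$.*

*Proof.* Let $W_{i1}=-1$ and $W_{ij}=-1-\ln n$ for $j\ge2$. The matrix with entries $\ln n$ in its first column and zeros elsewhere has the same attention. Also, $P(W)_{i1}\ge1/2$, and $P(W)_{ij}\le1/4$ for $j\ge2$.

Suppose $M_{ij}=0$ for some $2\le j\le i$. After masking, position $j$ receives at least as much attention as position $1$. The errors at these two positions sum to at least $1/4$, so row $i$ contributes at least $1/64$ to the loss.

If $m$ rows have no such zero, then $m(m-1)/2\le s$, so $m\le n/2+1$. At least $n/4$ rows therefore contribute, which proves the first claim. Both linear objectives equal $\|W-\widetilde W\|_F$, and their minimizers are binary maskings of $W$. ∎

### 6.2 Separate Query and Key Matrices

The cyclic-polytope idea of [SHT23] gives a smaller budget when the two factors are kept separate.

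**Proposition 6.2.** *Let $X$ have rank $n$, and let $1\le k\le(n-1)/2$. For every $W$, there are $\widetilde W_Q,\widetilde W_K$ with at most $2n(2k+1)$ nonzero entries in total such that $\mathcal L(\widetilde W_Q\widetilde W_K^\top)\le n/k$.*

*Proof.* Round $P(W)$ to $Q$ by Lemma A.1, and let $H_i$ be the support of row $i$. Let $\phi_i$ be a polynomial of degree less than $k$ with $\phi_i(j)=\ln Q_{ij}$ on $H_i$. Set
$$L_{ij}=\phi_i(j)-\Lambda\prod_{l\in H_i}(j-l)^2.$$
As $\Lambda\to\infty$, the Softmax of $L$ tends to $Q$, whose loss is at most $n/(2k)$. Fix $\Lambda$ so that the loss is at most $n/k$.

Each row of $L$ is a polynomial in $j$ of degree at most $2k$. Hence $L=F_QF_K^\top$, where both factors have $2k+1$ columns. Solve $X\widetilde W_Q=F_Q$ and $X\widetilde W_K=F_K$ using $n$ independent columns of $X$. ∎

Together with Theorem B.4, this shows that fusing the two matrices can increase the required budget by a factor $\Omega(\sqrt n)$, even on orthonormal tokens.

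## 7 Conclusion

We determined the optimal worst-case guarantee for Attention Weights Pruning as a joint function of sequence length, sparsity and conditioning. On well-conditioned tokens, using the Softmax objective with weight updates lowers the budget from order $n^2$ to order $n^{3/2}$, and no method can lower it further.

As in the analysis of [LLS+25], the results concern the Frobenius loss on linearly independent calibration tokens. They make no claim about unseen inputs, and the constants have not been optimized for practical use.

## References

- [BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton, 2008.
- [CRT06] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.
- [DNTT18] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. FOCS, 2018.
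- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
- [FA23] E. Frantar, D. Alistarh. SparseGPT: massive language models can be accurately pruned in one-shot. ICML, 2023.
- [IR26] I. Ilin, P. Richtárik. QK-Wanda: coupling queries and keys for unstructured pruning. arXiv:2610.01554.
- [LAK26] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.
- [LCW21] V. Likhosherstov, K. Choromanski, A. Weller. On the expressive power of self-attention matrices. arXiv:2106.03764.
- [LLS+25] Y. Liang, J. Long, Z. Shi, Z. Song, Y. Zhou. Beyond linear approximations: a novel pruning approach for attention matrix. ICLR, 2025. arXiv:2410.11261.
- [LM12] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS, 2012.
- [LRR17] A. Levy, H. Ramadas, T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. IPCO, 2017. arXiv:1611.08752.
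- [RR22] V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.
- [SHT23] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- [SLBK24] M. Sun, Z. Liu, A. Bair, J. Z. Kolter. A simple and effective pruning approach for large language models. ICLR, 2024.
- [SZT26] Y. Sui, J. Zhang, Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150.
- [XTC+24] G. Xiao, Y. Tian, B. Chen, S. Han, M. Lewis. Efficient streaming language models with attention sinks. ICLR, 2024.
- [ZLL26] N. Zucchet, H. D. Lee, S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448.

# Appendix

**Roadmap.** Section A analyzes Algorithm 1. Section B reduces lower bounds to threshold inequalities and treats orthonormal tokens. Section C constructs the queries and keys for general $\kappa$, and Section D proves that they need many weights.

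## A Upper Bound

### A.1 Rounding One Attention Row

**Lemma A.1.** *For every probability vector $p$ and integer $k\ge1$, one can compute a probability vector $q$ with entries in $\frac1k\mathbb Z$ such that $\|p-q\|_2^2\le1/k$. In particular, $\|q\|_0\le k$.*

*Proof.* Let $f_j$ be the fractional part of $kp_j$. Then $r=\sum_jf_j$ is an integer, and $r\le k$. If $r=0$, take $q=p$. Otherwise let $T$ index the $r$ largest fractional parts. Round $kp_j$ up on $T$ and down elsewhere.

Put $\theta=\min_{j\in T}f_j$ and $\Sigma=\sum_{j\in T}(1-f_j)=\sum_{j\notin T}f_j\le k$. Then
$$k^2\|p-q\|_2^2=\sum_{j\in T}(1-f_j)^2+\sum_{j\notin T}f_j^2\le(1-\theta)\Sigma+\theta\Sigma\le k.\qquad∎$$

### A.2 Sparsification with Exact Coordinates

**Lemma A.2 (Formal version of Lemma 5.3).** *Suppose that:*

- *$z_1,\dots,z_N\in\mathbb R^m$ satisfy $\|z_a\|_2\le1$;*
- *$w\in\mathbb R^N_{\ge0}$ and $\omega=\|w\|_1$;*
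- *$H\subseteq[m]$ and $s\ge256(|H|+1)$.*

*Then a deterministic polynomial-time algorithm finds $w'\ge0$ with $\|w'\|_0\le s$ such that $\sum_a(w'_a-w_a)z_a$ vanishes on $H$ and has $\ell_\infty$ norm at most $800C_0\omega/s$.*

*Proof.* We proceed in rounds that preserve the total weight $\omega$. Suppose the current support has size $t>s$. Let $T$ index its $\tau=\lceil t/2\rceil$ smallest weights. Each of them is at most $2\omega/t$. For $j\in[m]$, put $v_j=(w_az_a(j))_{a\in T}$. Then
$$\sum_j\|v_j\|_2^2\le4\tau\omega^2/t^2.$$

Apply Theorem 5.1 to the following vectors, omitting any that are zero:

- $\pm w_T$ and $\pm v_j$ for $j\in H$, with parameter $0$;
- $\pm v_j$ for $j\notin H$, with parameter $\lambda_j=100\omega/(t\|v_j\|_2)$.

The first group contributes at most $2(|H|+1)\le\tau/64$ to the sum in that theorem. Since $e^{-x}\le1/x$, the second contributes at most $32\sum_j\lambda_j^{-2}\le128\tau/10^4\le\tau/64$. So the theorem applies.

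The constraints are symmetric. After possibly negating the resulting vector $x$, at least $\tau/4$ of its entries equal $-1$. Replace $w_a$ by $w_a(1+x_a)$ for $a\in T$. This preserves nonnegativity, the total weight, and the coordinates in $H$. Every other coordinate changes by at most $100C_0\omega/t$, and the support shrinks to at most $7t/8$.

Summing backwards from the last round, the total error is at most $(100C_0\omega/s)\sum_{i\ge0}(7/8)^i=800C_0\omega/s$. ∎

### A.3 Analysis of the Algorithm

**Theorem A.3.** *Part 1 of Theorem 4.1 holds.*

*Proof.* Write $\kappa=\kappa(X)$ and $C_*=1600C_0$. If $k=0$, then $\mathcal L\le n<C_*^2\kappa^2n^4/s^2$. Otherwise $1\le k\le n$, $|H|\le nk$, and
$$s\ge C_*\kappa n\sqrt{nk}\ge256(|H|+1).\tag{1}$$

The entries of $Y$ lie in $[0,\Lambda]$, so $\|Y\|_F\le\Lambda\sqrt{nk}$. Let $\xi_a$ be column $a$ of $X$. Then
$$Y=XW^0X^\top=\sum_{a,b}W^0_{ab}\,\xi_a\xi_b^\top.$$
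After dropping zero terms and absorbing signs, this is a nonnegative combination of matrices of unit Frobenius norm. Its total weight satisfies
$$\omega=\sum_{a,b}|W^0_{ab}|\,\|\xi_a\|_2\|\xi_b\|_2\le\|W^0\|_F\|X\|_F^2\le\kappa n\Lambda\sqrt{nk},$$
where the second step is Cauchy–Schwarz, and the third uses $\|X^\dagger\|^2=1/\lambda_{\min}(XX^\top)$.

By Lemma A.2 and (1), we obtain an $s$-sparse $\widetilde W$ whose logits equal $Y$ on $H$ and have absolute value at most $\Lambda/2$ elsewhere. In each row, the exponentiated logits sum to $e^\Lambda$ on $H$, and to at most $ne^{\Lambda/2}$ outside $H$. Thus $P(\widetilde W)_i$ is a mixture of $Q_i$ and another distribution, and the latter has weight at most $ne^{-\Lambda/2}=1/(4n)$. By Lemma A.1,
$$\|P(\widetilde W)_i-P(W)_i\|_2\le\frac1{2n}+\frac1{\sqrt k}\le\frac2{\sqrt k}.$$
Therefore $\mathcal L(\widetilde W)\le2n/k\le4C_*^2\kappa^2n^4/s^2$. ∎

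## B Lower Bound for Orthonormal Tokens

### B.1 From Softmax to Thresholds

**Definition B.1 (Pattern).** A *pattern of order $k$* consists of:

- matrices $A\in\mathbb R^{n_A\times d_A}$ and $B\in\mathbb R^{n_B\times d_B}$ of full row rank, with $d_A+d_B\le n$ and $n_B\ge4k$;
- a *target set* $T_i\subseteq[n_B]$ of size $k$ for each $i\in[n_A]$.

The rows $a_i$ of $A$ are the *queries*, and the rows $b_j$ of $B$ are the *keys*. Given $Z\in\mathbb R^{d_A\times d_B}$ and thresholds $\theta\in\mathbb R^{n_A}$, a pair $(i,j)$ is *correct* if either $j\in T_i$ and $a_i^\top Zb_j>\theta_i$, or $j\notin T_i$ and $a_i^\top Zb_j<\theta_i$.

**Lemma B.2.** *Consider a pattern whose matrices have all their singular values in an interval $[\sigma,\sigma']$ containing $1$. For every $d\ge n$, and for either type of attention, there are $X,W$ such that:*

- *$\mathrm{cond}(XX^\top)\le(\sigma'/\sigma)^2$, and the visible entries of $P(W)$ are at least $1/(2n)$;*
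- *for every $\widetilde W$, some submatrix $Z$ of $\widetilde W$ and some thresholds give at most $128k^2\mathcal L(\widetilde W)$ incorrect pairs.*

*Proof.* Place the keys and the queries on disjoint coordinates of $\mathbb R^n$. The rows of $X$ are the keys, then the queries, then an orthonormal basis of the orthogonal complement of their span. Append $d-n$ zero columns. The singular values of $X$ lie in $[\sigma,\sigma']$, and every query sees every key.

Let $n_i$ be the number of positions visible to row $i$. On the visible positions of a query row, set
$$P_{ij}=\frac{\mathbb 1[j\in T_i]}{2k}+\frac1{2n_i}.$$
Make all other rows uniform on their visible positions. Let $L_{ij}=\ln P_{ij}$ on visible positions and $L_{ij}=0$ elsewhere. Then $W=X^\dagger L(X^\dagger)^\top$ satisfies $P(W)=P$.

Given $\widetilde W$, let $Z$ be its block indexed by query coordinates and key coordinates. Let $\theta_i$ be the logit value corresponding to probability $1/(4k)$ in row $i$ of $P(\widetilde W)$. Targets have $P_{ij}\ge1/(2k)$. Other keys have $P_{ij}\le1/(8k)$, since $n_i\ge4k$. Each incorrect pair therefore has error at least $1/(8k)$, and contributes at least $1/(128k^2)$ to the loss. ∎

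### B.2 The Cost of a Sink

**Lemma B.3.** *For $g\ge4$, there is an orthonormal basis $b_1,\dots,b_g$ of $\mathbb R^g$ with the following property. If $\langle q,b_1\rangle>\langle q,b_j\rangle$ for all $j\ge2$, then $\|q\|_0\ge\sqrt g/2$.*

*Proof.* Take the columns of the Householder reflection that exchanges $e_1$ and $\mathbf 1_g/\sqrt g$:
$$b_1=\frac{\mathbf 1_g}{\sqrt g},\qquad b_j=e_j+\frac{e_1-\mathbf 1_g/\sqrt g}{\sqrt g-1}\quad(j\ge2).$$
Then $b_1-b_j=(\mathbf 1_g-e_1)/(\sqrt g-1)-e_j$. With $\Sigma=\sum_{j\ge2}q_j$, the hypothesis says that $q_j<\Sigma/(\sqrt g-1)$ for all $j\ge2$.

Summing over all $j\ge2$ gives $\Sigma<(\sqrt g+1)\Sigma$, so $\Sigma>0$. Summing only over those with $q_j\ne0$ then gives $\|q\|_0>\sqrt g-1\ge\sqrt g/2$. ∎

**Theorem B.4.** *Let $k\ge1$ and $10k\le n\le d$. There is an instance with $XX^\top=I_n$, and with visible attention entries at least $1/(2n)$, such that*
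$$\|\widetilde W\|_0\le n^{3/2}\sqrt k/30\quad\Longrightarrow\quad\mathcal L(\widetilde W)\ge n/(768k).$$

*Proof.* Let $m=\lfloor n/2\rfloor\ge n/3$ and $g=\lfloor m/k\rfloor\ge\max\{5,n/(6k)\}$. Take $A=I_m$. Let $B$ be block diagonal, with $k$ copies of the basis in Lemma B.3. Every query targets the $k$ copies of $b_1$. Apply Lemma B.2.

The matrix $Z$ splits into $mk$ cells of size $1\times g$. A cell whose pairs are all correct has at least $\sqrt g/2$ nonzero entries. The budget is at most $mk\sqrt g/4$, so at least $mk/2$ cells have an incorrect pair. Hence $\mathcal L\ge m/(256k)\ge n/(768k)$. ∎

## C Construction of Queries and Keys

### C.1 A Matrix That Tolerates Deleted Rows

**Lemma C.1.** *Let $\alpha=2^{-35}$. There are constants $C_1\ge1$ and $h_0\ge1/\alpha$ such that, for every multiple $h\ge h_0$ of $4$, some $V\in\mathbb R^{h\times3h}$ with $\|V\|\le C_1$ has the following properties for all $I\subseteq[h]$ with $|I|\le\alpha h$.*

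- ***Part 1.*** *For every $J\subseteq[3h]$ with $|J|\le2\alpha h$ and every $y$,*
$$\|y\|_2\le C_1\big(\|(Vy)_{I^c}\|_2+\|y_{J^c}\|_1/\sqrt h\big).$$
- ***Part 2.*** *There is a set $J_I\subseteq[3h]$ with $|J_I|\le\alpha h$ such that, whenever $\|y\|_0\le\alpha h$,*
$$\|y_{J_I^c}\|_1\le2\|y\|_0\,\|(Vy)_{I^c}\|_\infty.$$

*Proof.* We stack two matrices $G,E\in\mathbb R^{(h/2)\times3h}$, one for each part. In each case, $I$ is restricted to the rows of the matrix in question.

**Proof of Part 1.** Let $G$ have independent $\mathcal N(0,1/h)$ entries. Fix $I$, and fix a column set $J'$ with $|J'|\le4\alpha h$. By Theorem 5.2,
$$\sigma_{\min}(G_{I^c,J'})\ge\sqrt{1/2-\alpha}-\sqrt{4\alpha}-1/4\ge1/4,$$
except with probability $e^{-h/32}$. There are at most $(e/\alpha)^{5\alpha h}\le e^{h/64}$ pairs $(I,J')$. Also, $\|G\|\le3$ except with probability $e^{-h/8}$. For large $h_0$, we can fix $G$ satisfying all these bounds.

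Given $y$ and $J$, form $J'$ by adding to $J$ the $\lceil\alpha h\rceil$ coordinates of largest magnitude outside $J$. Then $|J'|\le4\alpha h$ and
$$\|y_{J'^c}\|_2^2\le\|y_{J'^c}\|_\infty\|y_{J^c}\|_1\le\|y_{J^c}\|_1^2/(\alpha h).$$
The bounds on $G$ give $\|y_{J'}\|_2\le4\|(Gy)_{I^c}\|_2+12\|y_{J'^c}\|_2$. Part 1 follows with $C_1=13/\sqrt\alpha$.

**Proof of Part 2.** We first build a bipartite expander, writing $\Gamma(S)$ for the neighborhood of $S$. Each of $3h$ left vertices picks $16$ neighbors independently and uniformly from $h/4$ right vertices. For a left set $S$ of size $j$, the event $|\Gamma(S)|<14j$ requires at least $2j$ repeated picks. Its probability is at most $2^{16j}(64j/h)^{2j}$. A union bound over all sets of size at most $2\alpha h$ gives
$$\sum_{1\le j\le2\alpha h}(3e\cdot2^{28}j/h)^j\le\sum_{j\ge1}4^{-j}<1.$$
So we can fix a graph with $|\Gamma(S)|\ge14|S|$ whenever $|S|\le2\alpha h$.

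Merge parallel edges, and split each right vertex into the fewest possible vertices of degree at most $192$. Expansion is preserved, and there are at most $h/4+48h/192=h/2$ right vertices. Let $E$ be the adjacency matrix, padded with zero rows. Then $\|E\|\le\sqrt{16\cdot192}<56$, so $\|V\|\le59\le C_1$.

Let $J_I$ be a largest set with $|J_I|\le2\alpha h$ and $|\Gamma(J_I)\setminus I|\le12|J_I|$. The empty set qualifies, so $J_I$ exists. Expansion gives $|J_I|\le|I|/2$. Define $\Gamma'(S)=\Gamma(S)\setminus(I\cup\Gamma(J_I))$. If $S$ is disjoint from $J_I$ and $|S|\le\alpha h$, then comparing $S\cup J_I$ with $J_I$ gives
$$|\Gamma'(S)|\ge12|S|.\tag{2}$$

Now let $S=\mathrm{supp}(y)\setminus J_I$ and $S_\tau=\{a\in S:|y_a|>\tau\}$. Rows in $\Gamma'(S)$ have no neighbor in $J_I$. We have
$$\begin{aligned}\sum_{i\in\Gamma'(S)}|(Ey)_i|&\ge\sum_{i\in\Gamma'(S)}\Big(2\max_{a\sim i}|y_a|-\sum_{a\sim i}|y_a|\Big)\\&\ge2\int_0^\infty|\Gamma'(S_\tau)|\,\mathrm d\tau-16\|y_S\|_1\\&\ge8\|y_S\|_1,\end{aligned}$$
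where the first step is the triangle inequality, the second writes each maximum as an integral and uses the left degree bound, and the third uses (2). The left side is at most $16\|y\|_0\|(Vy)_{I^c}\|_\infty$, which proves Part 2. ∎

### C.2 The Query Block and the Key Block

Fix $h$ as in Lemma C.1 and an integer $g\ge h$. Set
$$\eta=\frac1{120C_1^3\sqrt h},\qquad D=\sqrt{gh}\le g.$$

**Definition C.2 (Query block).** Let $v_1,\dots,v_h$ be the rows of $V$. Since $\dim\ker V\ge2h$, we can choose $2h$ orthonormal vectors $u_i^\pm\in\ker V$. The matrix $A_0$ has rows
$$a_i^\pm=\pm v_i+\eta u_i^\pm,\qquad i\in[h].$$

**Definition C.3 (Key block).** Denote the standard basis of $\mathbb R^{3g+2}$ by $f_1,f_2$ and $e_{\nu,j}$, where $\nu\in[3]$ is a *class* and $j\in[g]$. Let $\chi_\nu=\sum_je_{\nu,j}$, and put
$$o_1=\frac{f_1}{\sqrt g}-\frac{\chi_1}g,\qquad o_2=\frac{f_2}{\sqrt g}-\frac{\chi_2}g,\qquad o_3=-o_1-o_2.$$
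The square matrix $B_0$ has the following rows:

- the *guards* $b_{\nu,j}=e_{\nu,j}+o_\nu$;
- the *sink* $b_+=\chi_1/D$;
- the *anti-sink* $b_-=-(\chi_1+\chi_2)/D$.

The offsets sum to zero. Hence, for all $j_1,j_2,j_3$,
$$b_{1,j_1}+b_{2,j_2}+b_{3,j_3}=e_{1,j_1}+e_{2,j_2}+e_{3,j_3}.\tag{3}$$

**Lemma C.4.** *We have $\|A_0\|\le2C_1$. All singular values of $A_0$ and $B_0$ lie in $[c/\sqrt h,C]$.*

*Proof.* The vectors $u_i^\pm$ are orthogonal to the rows of $V$. Thus $A_0A_0^\top$ is $\eta^2I$ plus a positive semidefinite matrix of norm at most $2C_1^2$. This proves the claims for $A_0$.

For $q\in\mathbb R^{3g+2}$, let $F_\nu=\langle q,f_\nu\rangle$ and $S_\nu=\langle q,\chi_\nu\rangle/\sqrt g$. Let $q^\perp$ be the component of $q$ orthogonal to these five directions. Separating the mean of each class of guards gives
$$\|B_0q\|_2^2=\|q^\perp\|_2^2+F_1^2+F_2^2+(S_1+S_2+S_3-F_1-F_2)^2+\frac{S_1^2+(S_1+S_2)^2}h.$$
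The five squared linear forms are linearly independent, and their coefficients do not depend on $g$ or $h$. The expression therefore lies between $c^2\|q\|_2^2/h$ and $C^2\|q\|_2^2$. ∎

## D Lower Bound for Every Condition Number

### D.1 The Cost of One Cell

**Definition D.1.** Fix thresholds $\theta_i^\pm$ for the queries $a_i^\pm$. A matrix $Z\in\mathbb R^{3h\times(3g+2)}$ *serves* $t\in[h]$ if:

- $\langle a_t^\pm,Zb_+\rangle>\theta_t^\pm$ for both signs;
- $\langle a_i^\pm,Zb\rangle<\theta_i^\pm$ for every other query–key pair.

Let $\gamma=\alpha/60$. We call $Z$ *cheap* if $\|Z\|_0\le\gamma hD$.

**Lemma D.2.** *For every choice of thresholds, at least $\lfloor\alpha h\rfloor$ indices are served by no cheap matrix.*

*Proof.* We may assume that some cheap matrix $Z^0$ serves some index, since otherwise the claim is immediate.

**Step 1: Centering and scaling.** In a cheap matrix, choose a sparsest column from each of the three classes. These three columns have at most $\gamma hD/g$ nonzero entries in total. Let $x^0$ be their average in $Z^0$. By (3), $x^0$ is an average of images of guards. Hence
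$$\ell_i^\pm:=\theta_i^\pm-\langle a_i^\pm,x^0\rangle>0.$$
Let $I$ consist of the $\lfloor\alpha h\rfloor$ indices with the largest values of $\max\{\ell_i^+,\ell_i^-\}$.

Suppose, for a contradiction, that a cheap matrix $Z$ serves some $t\in I$. Rescale $Z$, $x^0$ and the thresholds together so that $\max\{\ell_t^+,\ell_t^-\}=1$. Then $\ell_i^\pm\le1$ for $i\notin I$.

Let $\bar A$ consist of the rows $a_i^\pm$ with $i\notin I$. Let $a=a_t^++a_t^-$, so that $\|a\|_2=\sqrt2\,\eta$. Define
$$\mathcal K=\{y:\ \bar Ay\le1,\ \langle a,y\rangle\le2\}.$$
This set is convex and contains $0$. It also contains $Zb-x^0$ for every key $b\ne b_+$. Writing $z_\pm=Zb_\pm-x^0$, we have
$$z_-\in\mathcal K,\qquad\bar Az_+\le1,\qquad\langle a,z_+\rangle>\ell_t^++\ell_t^->1.\tag{4}$$

**Step 2: Two consequences of Lemma C.1.** For every $i$ and $y$, one of the two signs satisfies
$$|\langle v_i,y\rangle|\le\langle a_i^\pm,y\rangle+\eta|\langle u_i^\pm,y\rangle|.\tag{5}$$
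Therefore $\|(Vy)_{I^c}\|_2\le\|(\bar Ay)_+\|_2+\eta\|y\|_2$. Since $C_1\eta\le1/2$, Part 1 of Lemma C.1 gives
$$\|y\|_2\le2C_1\big(\|(\bar Ay)_+\|_2+\|y_{J^c}\|_1/\sqrt h\big)\qquad\text{whenever }|J|\le2\alpha h.\tag{6}$$

Now let $y\in\mathcal K$ with $\|y\|_0\le\alpha h$. Taking $J=\mathrm{supp}(y)$ in (6) gives $\|y\|_2\le2C_1\sqrt{2h}\le1/\eta$. Then (5) gives $\|(Vy)_{I^c}\|_\infty\le2$. By Part 2 of Lemma C.1,
$$\|y_{J_I^c}\|_1\le4\|y\|_0\qquad\text{for all }y\in\mathcal K\text{ with }\|y\|_0\le\alpha h.\tag{7}$$

**Step 3: Separating dense and sparse columns.** Let $y_{\nu,j}=Ze_{\nu,j}$, and let $y_\nu^*$ be a sparsest column of $Z$ in class $\nu$. Let $J_0$ be the union of the supports of $x^0,y_1^*,y_2^*,y_3^*$. Then $|J_0|\le2\gamma hD/g\le\alpha h$. From now on, $J=J_0\cup J_I$, so $|J|\le2\alpha h$.

For $\nu\in\{1,2\}$ and $j\in[g]$, define
$$w_{\nu,j}=\frac13\Big(y_{\nu,j}+\sum_{\nu'\in[3]\setminus\{\nu\}}y_{\nu'}^*\Big)-x^0.$$
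By (3) and convexity, $w_{\nu,j}\in\mathcal K$. Outside $J_0$, we have $3w_{\nu,j}=y_{\nu,j}$. Moreover,
$$\sum_{\nu,j}\|w_{\nu,j}\|_0\le\gamma hD+2g|J_0|\le5\gamma hD.\tag{8}$$

Call $w_{\nu,j}$ *dense* if $\|w_{\nu,j}\|_0>\alpha h$. By (8), at most $D/12$ of these vectors are dense. For $\nu\in\{1,2\}$, set
$$p_\nu=\frac3D\sum_{j:\,w_{\nu,j}\text{ dense}}w_{\nu,j},\qquad r_\nu=\frac{Z\chi_\nu}D-p_\nu.$$
The coefficients in $p_\nu$ sum to at most $1/4$, so
$$p_1,p_2\in\tfrac14\mathcal K.\tag{9}$$
Outside $J$, the vector $r_\nu$ equals $3/D$ times the sum of the non-dense $w_{\nu,j}$. By (7) and (8),
$$\|(r_1)_{J^c}\|_1+\|(r_2)_{J^c}\|_1\le\frac3D\cdot4\cdot5\gamma hD\le h.\tag{10}$$

**Step 4: Using the anti-sink.** Consider
$$x:=z_-+p_1+p_2=-r_1-r_2-x^0.$$
The first expression, with (4) and (9), gives $\bar Ax\le3/2$. The second, with (10), gives $\|x_{J^c}\|_1\le h$. By (6),
$$\|x\|_2\le2C_1\big(\tfrac32\sqrt{2h}+\sqrt h\big)\le7C_1\sqrt h.\tag{11}$$

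**Step 5: Using the sink.** Consider
$$r:=z_+-p_1=r_1-x^0=z_++z_-+p_2-x.$$
The second expression gives $\|r_{J^c}\|_1\le h$. The third, with (4) and (9), gives $\bar Ar\le\frac94-\bar Ax$. Thus
$$\|r\|_2\le2C_1\big(\tfrac94\sqrt{2h}+\|\bar Ax\|_2+\sqrt h\big)\le37C_1^3\sqrt h,$$
where the first step uses (6), and the second uses (11) and $\|\bar A\|\le2C_1$. It follows that
$$\langle a,r\rangle\le\sqrt2\,\eta\|r\|_2\le37\sqrt2/120<1/2.$$
However, (4) and (9) give
$$\langle a,r\rangle=\langle a,z_+\rangle-\langle a,p_1\rangle>1-\tfrac12=\tfrac12.$$
This is a contradiction, so no cheap matrix serves an index in $I$. ∎

### D.2 Final Bound

**Theorem D.3 (Formal version of Theorem 5.4).** *There is an absolute constant $c_1>0$ with the following property. Suppose that:*

- *$\kappa\ge1$, and $k\ge1$ is an integer;*
- *$10\kappa^2k\le n\le d$.*

*Then, for either type of attention, there is an instance with $\mathrm{cond}(XX^\top)\le\kappa$, and with visible attention entries at least $1/(2n)$, such that*
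$$\|\widetilde W\|_0\le c_1\kappa n^{3/2}\sqrt k\quad\Longrightarrow\quad\mathcal L(\widetilde W)\ge c_1n/k.$$

*Proof.* By Lemmas B.2 and C.4, there is a constant $C_2\ge1$ such that any pattern made of diagonal copies of $A_0$ and $B_0$ gives $\mathrm{cond}(XX^\top)\le C_2h$.

If $\kappa<8C_2h_0$, the claim follows from Theorem B.4 for small enough $c_1$. Otherwise, let $h$ be the largest multiple of $4$ with $h\le\kappa/C_2$. Then $h\ge\kappa/(2C_2)\ge h_0$ and $10h^2k\le n$. Set
$$N=\Big\lfloor\frac n{6h}\Big\rfloor\ge\frac n{12h},\qquad g=\Big\lfloor\frac n{10hk}\Big\rfloor\ge\max\Big\{h,\frac n{20hk}\Big\}.$$

Let $A$ be block diagonal with $N$ copies of $A_0$. Let $B$ be block diagonal with $hk$ copies of $B_0$, indexed by $(t,l)\in[h]\times[k]$. Then $d_A=3hN\le n/2$, and $4k\le n_B=d_B=(3g+2)hk\le n/2$. In every copy of $A_0$, the queries $a_t^\pm$ target the sinks of the blocks $(t,1),\dots,(t,k)$. This is a pattern of order $k$, and we take the instance given by Lemma B.2.

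Given $\widetilde W$, take $Z$ and the thresholds from that lemma. Split $Z$ into cells, one for each query block and key block. If all pairs of a cell in key block $(t,l)$ are correct, then the cell serves $t$ for the thresholds of its query block.

Apply Lemma D.2 to each query block. The number of cells that have an incorrect pair or more than $\gamma hD$ nonzero entries is at least
$$N\lfloor\alpha h\rfloor k\ge\alpha nk/24.$$
If $\|\widetilde W\|_0\le(\alpha nk/48)\gamma hD$, then at most $\alpha nk/48$ cells have more than $\gamma hD$ nonzero entries. At least $\alpha nk/48$ cells then have an incorrect pair, and Lemma B.2 gives
$$\mathcal L(\widetilde W)\ge\frac{\alpha n}{6144k}.$$

Finally, the budget satisfies
$$\frac{\alpha nk}{48}\,\gamma hD\ \ge\ \frac{\alpha\gamma}{48\sqrt{20}}\,h\,n^{3/2}\sqrt k\ \ge\ \frac{\alpha\gamma}{96\sqrt{20}\,C_2}\,\kappa\,n^{3/2}\sqrt k,$$
where the first step uses $D=\sqrt{gh}\ge\sqrt{n/(20k)}$, and the second uses $h\ge\kappa/(2C_2)$. Taking $c_1$ small enough completes the proof. ∎
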